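# THE RISK INFLATION OF SUBSET SELECTION UNDER COLLINEARITY

Claude

*Autonomous unpublished manuscript*

Foster and George showed that, for $p$ orthogonal predictors, subset selection with the dimensionality penalty $2\log p$ has risk inflation below $1+2\log p$, which is asymptotically optimal. We determine how much collinearity this result tolerates. Suppose the correlation matrix of the predictors has condition number at most $p^\alpha$. If $\alpha<1/8$, the same procedure has risk inflation below $2\log p$ for all large $p$. The exponent $1/8$ is sharp. The smallest worst-case risk inflation obtainable with any penalty is asymptotically $2\log p$ for $\alpha\le 1/8$, $4\log p/(3-\sqrt{8\alpha})$ for $1/8\le\alpha\le 1/2$, and $8\alpha\log p$ for $1/2\le\alpha\le1$. The optimal penalty is asymptotically $\max(2,4\alpha)\log p$.

*Key words and phrases.* Best subset selection, condition number, entropy, minimax, risk inflation.

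## 0. Introduction

Suppose that a regression model is built by choosing a subset of $p$ predictors and fitting it by least squares. The usual rules minimize the residual sum of squares plus $\Pi\sigma^2$ times the size of the subset. Foster and George (1994), hereafter FG, judged such a rule $\gamma_\Pi$ by its risk inflation RI, the largest ratio of its predictive risk to that of least squares on the correct predictors. Their Theorem 4.1 states that, for orthogonal predictors,

$$\mathrm{RI}(\gamma_{2\log p})<1+2\log p,\qquad \mathrm{RI}(\gamma)\ge 2\log p-o(\log p)\ \text{ for every rule }\gamma. \tag{0.1}$$

Donoho and Johnstone (1994) obtained the same constant for wavelet thresholding. FG observed that without orthogonality the best penalty depends on the correlations, but did not determine this dependence.

Later work has followed two main lines. For arbitrary predictors, bounds of order $\log p$ with larger constants were given for penalized selection by Birgé and Massart (2001), Bunea, Tsybakov and Wegkamp (2007) and Zhang and Zhang (2012). Model averaging attains $(4+o(1))\log p$; see Leung and Barron (2006) and Rigollet and Tsybakov (2012). In the other line, the constant 2 has been obtained for SLOPE and the lasso when small sets of predictors are asymptotically orthogonal; see Su and Candès (2016), Bellec (2018) and Guo, Ghosh, Weng and Maleki (2024), who also survey the subject.

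In this paper the upper bound in (0.1) is extended, for the same rule and with no restriction on the coefficients, to designs whose condition number is as large as $p^{1/8-o(1)}$. Such designs may contain correlations tending to 1. Beyond the exponent $1/8$ no penalty retains the constant 2, and we find the constant which replaces it. The penalty $2\log p$ nevertheless remains the best one until the condition number reaches $p^{1/2}$.

Section 1 sets out the notation. Section 2 gives the upper bounds. Section 3 gives the lower bounds, which also show that a bound stated by FG for general designs needs correction. Section 4 obtains the optimal penalty and its risk inflation. Section 5 concludes with the resulting procedure. The lemmas and the two longer proofs are in the Appendix.

## 1. Risk inflation and the condition number

Let

$$Y=X\beta+\sigma Z,\qquad Z\sim N_n(0,I),$$

where $X=[X_1,\dots,X_p]$ is fixed and of rank $p$, $X_1$ is the intercept, and $\sigma$ is known. A model $\gamma$ is a set of $|\gamma|$ columns containing $X_1$. Write $P_\gamma$ for the projection onto its span and $\hat\beta_\gamma$ for its least squares estimate. The canonical selection rule is

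$$\gamma_\Pi=\arg\min_\gamma\big[\,|Y-P_\gamma Y|^2+\Pi\sigma^2|\gamma|\,\big],$$

with ties broken in a fixed order. With $R(\beta,\hat\beta)=E_\beta|X\hat\beta-X\beta|^2$, the two criteria of FG are

$$\mathrm{RI}(\gamma_\Pi)=\sup_\beta\frac{R(\beta,\hat\beta_{\gamma_\Pi})}{|\eta|\sigma^2},\qquad
\widetilde{\mathrm{RI}}(\gamma_\Pi)=\sup_\beta\frac{R(\beta,\hat\beta_{\gamma_\Pi})}{\min_\gamma\big[\,|X\beta-P_\gamma X\beta|^2+|\gamma|\sigma^2\big]}.$$

Here $\eta$ consists of the intercept and the predictors with nonzero coefficients. Clearly $\mathrm{RI}\le\widetilde{\mathrm{RI}}$.

Let $x_2,\dots,x_p$ be the predictors centered and scaled to unit length, and let $G=(x_i'x_{i'})$ be their correlation matrix. We measure collinearity by

$$\kappa=\lambda_{\max}(G)/\lambda_{\min}(G).$$

Orthogonal predictors have $\kappa=1$. For $0<\alpha\le1$, define the worst-case risk inflation

$$M_p(\alpha,\Pi)=\sup\{\mathrm{RI}(\gamma_\Pi):\ \kappa\le p^\alpha\}.$$

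Since RI depends on $X$ only through $G$, this is the same for every $n\ge p$.

## 2. The risk of $\gamma_\Pi$ for correlated predictors

All of our upper bounds come from the following inequality.

**THEOREM 2.1.** *There is an absolute constant $\Pi_0$ with the following property. Let $1/2\le x\le1$, and suppose that*

$$\Pi\ge\max(\Pi_0,\,2\log p),\qquad \log\kappa\le x^2\Pi/4-\Pi^{2/3}. \tag{2.1}$$

*Then, for every $\beta$,*

$$R(\beta,\hat\beta_{\gamma_\Pi})\le\frac{1+\Pi^{-2}}{3/2-x}\,\min_\gamma\big[\,|X\beta-P_\gamma X\beta|^2+(\Pi-1)|\gamma|\sigma^2\big]. \tag{2.2}$$

*Consequently $\widetilde{\mathrm{RI}}(\gamma_\Pi)<\Pi/(3/2-x)$.*

PROOF. See the Appendix.

Taking $x=1/2$ and $\Pi=2\log p$ gives the extension of (0.1).

**COROLLARY 2.2.** *For all sufficiently large $p$, every design with $\kappa\le p^{1/8}\exp\{-(2\log p)^{2/3}\}$ satisfies*

$$\mathrm{RI}(\gamma_{2\log p})\le\widetilde{\mathrm{RI}}(\gamma_{2\log p})<2\log p.$$

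This class contains the orthogonal designs, so by (0.1) no selection procedure has an asymptotically better guarantee over it. As an example, the correlations $G_{ii'}=r^{|i-i'|}$ have $\kappa\le4/(1-r)^2$, so the corollary covers $0\le r\le1-p^{-1/17}$ for large $p$.

The following rough calculation, with $\sigma=1$, motivates the exponent and is not used in the proofs. A part of the signal can have about $\kappa$ competing substitutes. If their errors are orthogonal and of length $t$, the noise makes the best of them look better by about $2t\sqrt{2\log\kappa}$. Averaging two substitutes halves the squared error at a price $\Pi$, so a single substitute is kept only if $t^2\le2\Pi$. The spurious gain is then at most $4\sqrt{\Pi\log\kappa}$. The penalty covers this gain exactly when $\log\kappa\le\Pi/16$.

The proof has two corresponding steps. First, the selected set is split into a part with entropy about $\log\kappa$ per variable and a part which explains almost none of the signal. Second, the selected fit is compared with a fit which averages the first part with an independent copy of it. The copy is constructed so that it, too, is correlated with the observed noise.

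## 3. Lower bounds for $\gamma_\Pi$

Define

$$g(\ell)=\begin{cases}1,&0\le\ell\le1/8,\\ (3/2-\sqrt{2\ell})^{-1},&1/8\le\ell\le1/2,\\ (1-\ell)^{-1},&1/2\le\ell<1,\end{cases}$$

and $g(1)=\infty$.

**THEOREM 3.1.** *Let $0<\alpha\le1$, and suppose that $\Pi/(2\log p)\to K\in[1,\infty)$ as $p\to\infty$. Then*

$$\liminf_{p\to\infty} M_p(\alpha,\Pi)/\Pi\ \ge\ g(\alpha/K).$$

PROOF. See the Appendix.

Corollary 5.2 of FG asserts that $\mathrm{RI}(\gamma_\Pi)\le2(\Pi+1)+o(1)$ for every design once $\Pi>2\log p+2\log\log p$. Theorem 3.1, with $K=1$ and $\alpha>1/2$, shows that this cannot hold. The source of the discrepancy is that the factor 2 multiplying $W_{|\gamma|}$ in their (A.10) is missing from their (A.16). Theorem 2.1 with $x=1$ recovers their bound for $\kappa\le p^{1/2-o(1)}$. Their results for orthogonal predictors are unaffected.

## 4. The optimal penalty

Let $\Pi(\kappa)$ be the smallest $\Pi\ge2\log p$ such that $\Pi-4\Pi^{2/3}\ge4\log\kappa$. As $p\to\infty$,

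$$\Pi(\kappa)\sim\max(2\log p,\,4\log\kappa).$$

**THEOREM 4.1.** *Fix $0<\alpha\le1$ and let $p\to\infty$.*

(i) *If $\Pi\ge2\log p$ and $\Pi/(2\log p)\to K\in(2\alpha,\infty)$, then $M_p(\alpha,\Pi)/\Pi\to g(\alpha/K)$.*

(ii) *The smallest worst-case risk inflation satisfies*

$$\frac{\inf_{\Pi\ge0}M_p(\alpha,\Pi)}{\log p}\ \longrightarrow\ \begin{cases}2,&\alpha\le1/8,\\[2pt] \dfrac{4}{3-\sqrt{8\alpha}},&1/8\le\alpha\le1/2,\\[8pt] 8\alpha,&1/2\le\alpha\le1.\end{cases}$$

(iii) *The penalty $\Pi(p^\alpha)$ attains this limit. Every sequence of penalties which attains it satisfies $\Pi\sim\max(2,4\alpha)\log p$.*

*The same statements hold with $\widetilde{\mathrm{RI}}$ in place of $\mathrm{RI}$.*

PROOF. For (i), condition (2.1) holds for large $p$ for each fixed $x\in[1/2,1]$ with $x^2>2\alpha/K$. Take the infimum of the bound in Theorem 2.1 over these $x$, and combine it with Theorem 3.1.

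If $\alpha<1/2$, then $\Pi(p^\alpha)=2\log p$ for large $p$, and (i) gives the upper bound in (ii). If $\alpha\ge1/2$, Theorem 2.1 with $x=1$ gives the upper bound $2\Pi(p^\alpha)\sim8\alpha\log p$.

For the converse, take any sequence of penalties and pass to a subsequence along which $\Pi/(2\log p)\to K\in[0,\infty]$. For orthogonal predictors, (4.7)–(4.9) of FG give

$$\mathrm{RI}(\gamma_\Pi)\ge2(p-1)\Phi(-\sqrt\Pi),\qquad \mathrm{RI}(\gamma_\Pi)\ge(1-o(1))\Pi\ \text{ as }p,\Pi\to\infty. \tag{4.1}$$

Thus $M_p/\log p\to\infty$ if $K<1$ or $K=\infty$. Otherwise Theorem 3.1 gives

$$\liminf M_p/\log p\ \ge\ 2\alpha\,g(\ell)/\ell,\qquad \ell=\alpha/K\in(0,\alpha].$$

The function $\ell/g(\ell)$ increases strictly on $(0,1/2]$ and decreases strictly on $[1/2,1]$. The last bound therefore has its unique minimum at $\ell=\min(\alpha,1/2)$, where it equals the limit in (ii). This proves (ii) and (iii).

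The upper bounds were proved for $\widetilde{\mathrm{RI}}$ and the lower bounds for $\mathrm{RI}$, which gives the last assertion. □

TABLE 1. *The optimal penalty and its worst-case risk inflation, as limiting multiples of $\log p$*

| $\alpha$ | $\le1/8$ | $1/4$ | $3/8$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|
| Penalty | 2 | 2 | 2 | 2 | 3 | 4 |
| Risk inflation | 2 | 2.52 | 3.15 | 4 | 6 | 8 |

## 5. Conclusion: a penalty adjusted for collinearity

Since $\kappa$ can be computed from the design, Theorem 4.1 leads to the rule

$$\arg\min_\gamma\big[\,|Y-P_\gamma Y|^2+\Pi(\kappa)\,\sigma^2|\gamma|\,\big].$$

It is the rule of FG for $\kappa\le p^{1/2-o(1)}$, and its penalty is about $4\log\kappa$ from there up to $\kappa=p$.

The results are asymptotic, and the constant $\Pi_0$ produced by the proof is large. Optimality refers to the worst design with a given bound on $\kappa$. For $\alpha>1/8$ it also refers only to rules of the form $\gamma_\Pi$. Finally, for penalties below the optimal one, with $1\le K<2\alpha$, we have proved only the lower bound of Theorem 3.1.

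## APPENDIX

Take $\sigma=1$ and project everything onto the orthogonal complement of the intercept. Then $Y=\mu+Z$, with $Z$ standard normal in that space. For $F\subset\{2,\dots,p\}$, let $V_F$ be the span of $\{x_i:i\in F\}$ and $P_F$ the projection onto it. For any projection $P$, write $P^\perp=I-P$.

Let $S$ be the selected set, and put

$$\Delta=P_SY-\mu,\qquad R=E|\Delta|^2=E|P_S^\perp\mu|^2+E|P_SZ|^2<\infty.$$

The risk, including the intercept, is $1+R$. By the definition of $S$,

$$|Y-P_SY|^2+\Pi|S|\le|Y-y|^2+\Pi|F|\qquad\text{for all }F\text{ and all }y\in V_F. \tag{A.1}$$

We write $H$ for Shannon entropy in natural units.

The first lemma separates a random set into a part of low entropy and a diffuse part. It is an entropy version of the extraction of a "spread" family in combinatorics; see Alweiss, Lovett, Wu and Zhang (2021).

**LEMMA A.1.** *Let $U$ be a function of $S$, let $A_0\subset S$ be determined by $U$, and let $0<u<1$. There is a function $U'$ of $S$, which determines $U$ and a set $A_1$ with $A_0\subset A_1\subset S$, such that*

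$$H(U'\mid U)\le\log(e/u)\,E|A_1\setminus A_0|.$$

*Moreover, for every vector $w$ determined by $U'$,*

$$E\big[|P_{S\setminus A_1}w|^2\mid U'\big]\le\kappa u|w|^2,\qquad E\big[|(P_S-P_{A_1})w|^2\mid U'\big]\le\kappa u|w|^2.$$

PROOF. Ask questions of the form "is $i\in S$?" in succession. At each step, ask about the smallest unasked $i\notin A_0$ whose conditional probability of lying in $S$, given $U$ and the previous answers, exceeds $u$. Stop when there is none. Let $U'$ consist of $U$ and the answers, and let $A_1$ be $A_0$ together with the indices found to lie in $S$.

An answer which is "yes" with conditional probability $s>u$ has entropy at most $s\log(e/s)\le s\log(e/u)$. The chain rule gives the entropy bound.

On stopping, $P(i\in S\setminus A_1\mid U')\le u$ for every $i$. Also

$$|P_Fw|^2\le\lambda_{\min}^{-1}\sum_{i\in F}\langle x_i,w\rangle^2,\qquad\sum_{i=2}^p\langle x_i,w\rangle^2\le\lambda_{\max}|w|^2.$$

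Taking $F=S\setminus A_1$ gives the first projection bound. For the second, write $(P_S-P_{A_1})w=P_Sw'$ with $w'=P_{A_1}^\perp w$, and take $F=S$. The terms with $i\in A_1$ vanish. □

The next lemma records known facts about a Brownian motion conditioned on a discrete variable. Part (i) is the entropy formula of Föllmer (1985) and Yor (1985); see also Lehec (2013).

**LEMMA A.2.** *Let $(W_t)_{0\le t\le1}$ be a standard Brownian motion in a Euclidean space. Let $T$ be a function of $W_1$ with countably many values and $H(T)<\infty$. For $t<1$ and values $\tau$ of positive probability, put*

$$f_\tau(t,w)=P(T=\tau\mid W_t=w),\qquad b_t=\nabla\log f_T(t,W_t),\qquad \mathcal G_t=\sigma(T;\,W_s,\ s\le t).$$

(i) *The process $W_t^*=W_t-\int_0^tb_s\,ds$ is a standard $(\mathcal G_t)$-Brownian motion, and so is independent of $T$. Moreover $E\int_0^1|b_t|^2dt=2H(T)$.*

(ii) $\sum_\tau f_\tau\nabla\log f_\tau=0$.

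(iii) *If $P$ is a projection determined by $T$, then*

$$(E|PW_1|^2)^{1/2}\le\Big(E\int_0^1|Pb_t|^2dt\Big)^{1/2}+(E\operatorname{rank}P)^{1/2}.$$

PROOF. Given $T=\tau$, the path up to time $t$ has the positive density $f_\tau(t,W_t)/P(T=\tau)$ with respect to Wiener measure. Girsanov's theorem identifies its drift as $b$. The cited formula equates half the conditional expected energy of this drift with the relative entropy, which is $-\log P(T=\tau)$. Averaging over $\tau$ gives (i).

For (ii), differentiate $\sum_\tau f_\tau=1$. This may be done termwise because the gradient of the Gaussian kernel is integrable. Part (iii) is Minkowski's inequality for $PW_1=PW_1^*+\int_0^1Pb_t\,dt$. □

From here to the end of the proof of Theorem 2.1, assume (2.1) with $\Pi_0$ sufficiently large. All implied constants are absolute. Put

$$D=\Pi^{2/3},\qquad\varepsilon=\Pi^{-3}.$$

The third lemma controls the fit to pure noise. It decomposes a model along a graph of strong correlations, a device used by Jin, Zhang and Zhang (2014).

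**LEMMA A.3.** *The variable $\Xi=\max_F\{|P_FZ|^2-(\Pi-2)|F|\}\ge0$ satisfies $E\,\Xi=O(\Pi^{-1/2})$.*

PROOF. Let $\psi(F)=(|P_FZ|^2-(\Pi-3)|F|)_+$. Integrate the Chernoff bound $P(\chi_r^2>y)\le t^{r/2}e^{-(1-1/t)y/2}$ over $y>rt$, with $t=\Pi-3$. This gives

$$E\psi(F)\le4\zeta^{|F|},\qquad\zeta=e^2\sqrt\Pi\,e^{-\Pi/2}.$$

Note that $p\zeta\le e^2\sqrt\Pi$.

Join $i$ and $i'$ when $|G_{ii'}|>\lambda_{\min}/\Pi^2$. Since $\sum_{i'}G_{ii'}^2\le\lambda_{\max}$ and $\lambda_{\max}\ge1$, all degrees are at most $d=\kappa^2\Pi^4$.

Suppose $|F|\le\Pi$. Let $G_F^0$ be the block diagonal part of $G_F$ corresponding to the connected components $C$ of $F$. Then $\|G_F-G_F^0\|\le\lambda_{\min}/\Pi$, so $G_F\succeq(1-1/\Pi)G_F^0$. Hence

$$(1-1/\Pi)|P_FZ|^2\le\sum_C|P_CZ|^2.$$

Since $(1-1/\Pi)(\Pi-2)\ge\Pi-3$, it follows that

$$\Xi\le\sum_{|F|>\Pi}\psi(F)+2\sum_{C\text{ connected}}\psi(C).$$

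The first sum has mean at most $4\sum_{r>\Pi}(ep\zeta/r)^r=O(2^{-\Pi})$. By the normal tail bound, the singletons contribute $O(pe^{-\Pi/2}\Pi^{-1/2})=O(\Pi^{-1/2})$ to the mean of the second.

Counting rooted plane spanning trees shows that there are at most $p(4d)^{r-1}$ connected sets of size $r$. By (2.1), $4d\zeta=O(\Pi^{9/2}e^{-2D})$. The connected sets with $r\ge2$ therefore contribute $O(\Pi^5e^{-2D})$. □

We now split the selected set. Apply Lemma A.1 with constant $U$, $A_0=\emptyset$ and $u=\varepsilon^2/\kappa$. Call the resulting variable $U_1$ and the resulting set $A$. Define

$$j=E|A|,\qquad j'=E|S\setminus A|,\qquad Q=P_S-P_A,\qquad V=E|QZ|^2.$$

Errors will be measured against

$$\mathcal E=\sqrt\Pi\,(1+j+j')+\varepsilon R.$$

For $w$ determined by $U_1$, Lemma A.1 gives

$$E|Qw|^2\le\varepsilon^2E|w|^2. \tag{A.2}$$

Since $Q\mu=QP_A^\perp\mu$ and $|P_A^\perp\mu|^2=|P_S^\perp\mu|^2+|Q\mu|^2$, this implies

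$$E|P_A^\perp\mu|^2+E|P_SZ|^2\le2R,\qquad E|Q\mu|^2\le2\varepsilon^2R. \tag{A.3}$$

Comparing $S$ with $A$ in (A.1) gives $\Pi j'\le E|QY|^2$. By (A.3), $V\le R$ and the Cauchy–Schwarz inequality,

$$V\ge\Pi j'-O(\varepsilon R). \tag{A.4}$$

Next we discretize the fit on $A$. Fix an orthonormal basis of each $V_F$. Let $N$ be the vector of coordinates of $P_AZ$ in the basis of $V_A$, rounded toward zero to integers. Put

$$T_0=(U_1,N),\qquad T=(S,N),\qquad h_0=2H(T_0),\qquad h=2H(T).$$

Both $T_0$ and $T$ are functions of $Z$, and $T$ determines $T_0$ and $Q$.

**LEMMA A.4.** *With $\omega=1/2+x^2/4$,*

$$h_0\le(x^2\Pi/2-D)\,j,\qquad h-h_0\le(\omega\Pi-D/2)\,j'+O(\mathcal E).$$

PROOF. Lemma A.1 gives $H(U_1)\le j\log(e\kappa\Pi^6)\le\Pi j/4$. By Lemma A.2(iii), applied to $U_1$,

$$E|N|^2\le E|P_AZ|^2\le4H(U_1)+2j\le2\Pi j.$$

Compare the conditional law of $N$ with the product law whose weights are proportional to $e^{-m^2/\Pi}$, $m\in\mathbb Z$. These weights sum to at most $\Pi$, so $H(N\mid U_1)\le j(\log\Pi+2)$. The first assertion now follows from (2.1).

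For the second, note that $h-h_0\le2H(S\mid U_1)$. Apply Lemma A.1 again, starting from $U_1$ and $A$, with

$$u=\exp(-\omega\Pi/2+D/4).$$

Call the results $U_2$ and $B$, and let $F=S\setminus B$. By (2.1),

$$p\kappa u^2\le e^{-D/2}. \tag{A.5}$$

Giving each set of size $r$ the weight $2^{-r-1}/\binom{p-1}{r}$ shows that $H(F)\le\log2+E[\,|F|\log(2ep/|F|)\,]$. Also $H(S\mid U_1)\le H(U_2\mid U_1)+H(F)$. Separating the cases $|F|\ge pu$ and $|F|<pu$, we obtain

$$H(S\mid U_1)\le j'\log(2e/u)+\log2+\Pi\,E\big[\,|F|;\ |F|<pu\,\big].$$

It remains to show that the last term is $O(\mathcal E)$.

Let $\mathcal L$ be the span of $V_B$ and $\mu$, and let $\rho$ be the operator norm of $P_F$ restricted to $\mathcal L$. Summing the first projection bound of Lemma A.1 over an orthonormal basis of $\mathcal L$ gives $E\rho^2\le\kappa u(1+j+j')$. By Markov's inequality and (A.5),

$$\Pi\,E\big[\,|F|;\ |F|<pu,\ \rho>\varepsilon\,\big]\le\Pi^7e^{-D/2}(1+j+j')=O(\mathcal E).$$

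Now suppose $\rho\le\varepsilon$, and put $y=P_BY-\mu\in\mathcal L$. The range of $P_S-P_B$ consists of the vectors $P_B^\perp s$ with $s\in V_F$. For such $s$,

$$|P_B^\perp s|^2\ge(1-\varepsilon^2)|s|^2,\qquad \langle Y,P_B^\perp s\rangle=\langle Z-y,s\rangle\le(|P_FZ|+\varepsilon|y|)\,|s|.$$

Comparing $S$ with $B$ in (A.1) gives $\Pi|F|\le|(P_S-P_B)Y|^2$. Therefore

$$\begin{aligned}(1-\varepsilon^2)\Pi|F|&\le(1+1/\Pi)|P_FZ|^2+(1+\Pi)\varepsilon^2|y|^2\\&\le(\Pi-1)|F|+2\,\Xi+2\Pi\varepsilon^2|y|^2.\end{aligned}$$

Thus $|F|\le3\,\Xi+3\Pi\varepsilon^2|y|^2$. Since $A\subset B\subset S$, (A.3) gives $E|y|^2\le2R$. By Lemma A.3,

$$\Pi\,E\big[\,|F|;\ \rho\le\varepsilon\,\big]=O(\sqrt\Pi+\Pi^2\varepsilon^2R)=O(\mathcal E).\qquad□$$

Define

$$a=E[P_AY-\mu\mid T_0],\qquad\tilde a=a-Ea,\qquad v=E|\tilde a|^2,\qquad c=E\langle Z,a\rangle=E\langle Z,\tilde a\rangle.$$

Then $\mu+a\in V_A$, so $Qa=-Q\mu$. The rounding error

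$$\xi=P_A(Z-a)=P_AZ-E[P_AZ\mid T_0]$$

satisfies $E\langle Z,\xi\rangle=E|\xi|^2\le j$. We have $\Delta=a+\xi+QY$ and $E|a|^2\le E|P_AY-\mu|^2=R-V+E|Q\mu|^2$. Hence (A.3) gives

$$E\langle Z,\Delta\rangle=c+V+O(\mathcal E),\qquad v\le E|a|^2\le R-V+2\varepsilon^2R. \tag{A.6}$$

Realize $Z$ as $W_1$. Let $b$ and $W^*$ be given by Lemma A.2 for the variable $T$, and put $q=E\int_0^1|Qb_t|^2dt$. Lemma A.2(iii) gives $\sqrt V\le\sqrt q+\sqrt{j'}$, and so

$$q\ge V-2\sqrt{Vj'}\ge(1-\Pi^{-1/2})V-\sqrt\Pi\,j'. \tag{A.7}$$

The next lemma is the key step. The gain from averaging two competing fits is familiar in aggregation; see Audibert (2007). Here the second fit is computed from the auxiliary noise $W_1^*$.

**LEMMA A.5.**

$$2c\le\frac2x\,h_0+(1-x)\Pi j+\Big(x-\frac12\Big)v+\Big(1+\frac1x\Big)(h-h_0-q)+O(\mathcal E).$$

PROOF. Let $Z^*=W_1^*$. Obtain $T_0^*,A^*,a^*,\tilde a^*$ by evaluating the functions $T_0,A,a,\tilde a$ at $Z^*$ instead of $Z$. These copies are independent of $T$.

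Apply (A.2) to the constant vector $Ea$ and, conditionally on its value, to $\tilde a^*$. Together with (A.3) and (A.6), this gives

$$E|Qa|^2+E|Q\tilde a|^2+E|Q\tilde a^*|^2=O(\varepsilon^2R). \tag{A.8}$$

The vector $y=\mu+(a+a^*)/2+Q(Z-a)$ lies in $V_{S\cup A^*}$. Moreover,

$$Y-y=Q^\perp(Z-a)-\tfrac12(a^*-a),\qquad|Y-P_SY|^2=|Q^\perp(Z-a)|^2-|\xi|^2.$$

Insert $y$ in (A.1) and take expectations. Since $E|a^*-a|^2=2v$,

$$E\langle Q^\perp(Z-a),\,\tilde a^*-\tilde a\rangle-v/2\le(\Pi+1)j. \tag{A.9}$$

Put $J=E\int_0^1\langle Q^\perp b_t,\tilde a^*\rangle dt$. We have $Z=Z^*+\int_0^1b_t\,dt$, $E|QZ^*|^2=j'$ and $E|QZ|^2\le R$. Independence and (A.8) therefore give

$$\begin{aligned}E\langle Q^\perp Z,\tilde a^*\rangle&=c+J+O(\mathcal E),&\qquad E\langle Q^\perp a,\tilde a^*\rangle&=0,\\ E\langle Q^\perp Z,\tilde a\rangle&=c+O(\mathcal E),& E\langle Q^\perp a,\tilde a\rangle&=v+O(\mathcal E).\end{aligned}$$

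Thus (A.9) becomes

$$v/2+J\le\Pi j+O(\mathcal E). \tag{A.10}$$

To bound $J$, let $b^*$ be the drift of Lemma A.2 for the pair $(W^*,T_0^*)$. Given $\mathcal G_t$, the variable $W_1^*$ is $N(W_t^*,(1-t)I)$. Lemma A.2(ii) therefore shows that $E[b_t^*\mid\mathcal G_t]=0$. Both $Q^\perp b_t$ and $\tilde a$ are $\mathcal G_t$-measurable, and $E\langle\tilde a,\tilde a^*\rangle=0$. It follows that

$$J=-\frac2x\,E\int_0^1\Big\langle Q^\perp b_t-\frac x2\tilde a,\ b_t^*-\frac x2\tilde a^*\Big\rangle dt\ \ge\ -\frac{\delta+\delta^*}{x}, \tag{A.11}$$

where

$$\delta=E\int_0^1\Big|Q^\perp b_t-\frac x2\tilde a\Big|^2dt,\qquad\delta^*=E\int_0^1\Big|b_t^*-\frac x2\tilde a^*\Big|^2dt.$$

Because $Z^*$ is independent of $T$, we have $E\int_0^1\langle Q^\perp b_t,\tilde a\rangle dt=E\langle Q^\perp Z,\tilde a\rangle$. In the same way, $E\int_0^1\langle b_t^*,\tilde a^*\rangle dt=c$. Lemma A.2(i) now gives

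$$\delta^*=h_0-xc+x^2v/4,\qquad\delta-\delta^*=h-h_0-q+O(\mathcal E). \tag{A.12}$$

Solve the first identity for $c$, and then use (A.10) and (A.11):

$$\begin{aligned}2c&=\frac2x(h_0-\delta^*)+\Big(x-\frac12\Big)v+(1-x)\frac v2\\&\le\frac2x\,h_0+\Big(x-\frac12\Big)v+(1-x)\Pi j+\frac{(1-x)\delta-(1+x)\delta^*}{x}+O(\mathcal E).\end{aligned}$$

Since $\delta\ge0$, the last fraction is at most $(1+1/x)(\delta-\delta^*)$. The second identity in (A.12) completes the proof. □

**PROOF OF THEOREM 2.1.** Let $\Omega=\min_F[\,|P_F^\perp\mu|^2+(\Pi-1)|F|\,]$. Use (A.1) with the minimizing $F$ and $y=P_FY$, and take expectations. This gives

$$R\le\Omega+2E\langle Z,\Delta\rangle-\Pi(j+j'). \tag{A.13}$$

By Lemma A.4, $(2/x)h_0\le x\Pi j-2Dj$. Combining (A.6) with Lemmas A.4 and A.5,

$$\begin{aligned}2E\langle Z,\Delta\rangle-\Pi(j+j')\le{}&\Big(x-\frac12\Big)R-D(j+j')+\Big(\frac52-x\Big)V-\Big(1+\frac1x\Big)q\\&+\Big[\Big(1+\frac1x\Big)\omega-1\Big]\Pi j'+O(\mathcal E).\end{aligned} \tag{A.14}$$

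After (A.7) is substituted, the coefficient of $V$ is at most $3/2-x-1/x+3\Pi^{-1/2}$, which is negative. Hence (A.4) yields

$$\Big(\frac52-x\Big)V-\Big(1+\frac1x\Big)q\le\Big(\frac32-x-\frac1x\Big)\Pi j'+O(\mathcal E).$$

The total coefficient of $\Pi j'$ in (A.14) is then

$$\frac12-x-\frac1x+\Big(1+\frac1x\Big)\Big(\frac12+\frac{x^2}4\Big)=\frac{(x-1)(x^2-2x+2)}{4x}\le0.$$

For large $\Pi$, the term $-D(j+j')$ absorbs the part of $O(\mathcal E)$ which involves $j+j'$. So (A.13) gives

$$\big(3/2-x-O(\Pi^{-3})\big)R\le\Omega+O(\sqrt\Pi).$$

Since $1/2\le3/2-x\le1$, for large $\Pi_0$ this implies

$$1+R\le\frac{1+\Pi^{-2}}{3/2-x}\,(\Omega+\Pi-1).$$

This is (2.2), because $|\gamma|$ counts the intercept. The bound on $\widetilde{\mathrm{RI}}$ follows from $(1+\Pi^{-2})(\Pi-1)<\Pi$. □

The lower bound builds on the idea in Lemma A.5 of FG, where a correct predictor is surrounded by many substitutes. Here several groups of substitutes jointly replace several correct predictors, and the condition number is controlled.

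**PROOF OF THEOREM 3.1.** If $\alpha/K\le1/8$, the result follows from (4.1). Otherwise it suffices to obtain the bound $g(\ell)$ for each fixed $\ell\in(1/8,\alpha/K)$ with $\ell\ne1/2$, and then let $\ell\uparrow\alpha/K$. Implied constants may now depend on the fixed parameters.

*Choice of parameters.* If $\ell<1/2$, fix $t\in(2\sqrt\ell,\sqrt2)$. If $\ell>1/2$, put $t=1/\sqrt\ell$. The function

$$\varphi(r)=\frac{(t-r\sqrt\ell)_+^2}{r}+r(1-\ell)$$

is convex for $r>0$, and $\varphi(1)=t^2-2t\sqrt\ell+1>0$. In the first case $\varphi(2)-\varphi(1)=1-t^2/2>0$. In the second, $\varphi(1)=(1-\ell)/\ell<2(1-\ell)\le\varphi(2)$. Thus in both cases

$$\varphi(r)\ge\varphi(2)>\varphi(1)\qquad\text{for }r\ge2. \tag{A.15}$$

Fix positive integers $\nu$ and $k$ with $\nu\varphi(1)<k$. Put

$$\lambda=\sqrt{\ell\Pi},\qquad m=\lfloor e^{\lambda^2/2}\rfloor=p^{\ell K+o(1)},\qquad L=\Pi^2.$$

*One block of the design.* Let $w_1,\dots,w_{\nu+k}$ be the unit vertices of a regular simplex centered at the origin. They sum to zero, and any $\nu+k-1$ of them are linearly independent. Let $f_{li}$, for $1\le l\le\nu$ and $0\le i\le m$, be orthonormal and orthogonal to the simplex.

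The block has the $k$ correct predictors $w_{\nu+1},\dots,w_{\nu+k}$. It also has $\nu$ groups of substitutes, the $l$th of which is

$$Lw_l+f_{l0}+t\sqrt\Pi\,f_{li},\qquad i=1,\dots,m.$$

The mean is $\mu=-L\sum_{l>\nu}w_l=L\sum_{l\le\nu}w_l$.

Consider a linear combination with coefficients $c_l$ on the correct predictors and $d_{li}$ on the substitutes, and put $s_l=\sum_id_{li}$. Its squared length is

$$\Big|L\sum_{l\le\nu}s_lw_l+\sum_{l>\nu}c_lw_l\Big|^2+|s|^2+t^2\Pi|d|^2.$$

If this is at most 1, then $|s|,|d|\le1$ and $|c|=O(L)$. All columns have length $O(L)$, so the correlation matrix of the block has $1/\lambda_{\min}=O(L^2)$. Its largest eigenvalue is at most its trace, which is $O(m)$. Its condition number is therefore $O(mL^2)$, which is below $p^\alpha$ for large $p$.

*The selected model.* Let $Z_0$ be the projection of $Z$ onto the span of all the $w_l$ and $f_{l0}$, a space of fixed dimension. With probability tending to 1, we have $|Z_0|\le\Pi^{1/4}$ and, for every $l\le\nu$,

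$$\max_{i\ge1}|\langle Z,f_{li}\rangle|\le\lambda,\qquad\max_{i\ge1}\langle Z,f_{li}\rangle\ge\lambda-1.$$

We work on this event.

For a fit $\mu+\Delta$ using a set $F$, the selection criterion minus $|Z|^2$ is

$$\mathcal C=|\Delta|^2-2\langle Z,\Delta\rangle+\Pi|F|.$$

Take from each group the substitute with the largest $\langle Z,f_{li}\rangle$, with coefficient 1. This trial fit shows that the selected fit satisfies

$$\mathcal C\le(\nu\varphi(1)+o(1))\Pi. \tag{A.16}$$

Suppose the selected fit uses $k'$ correct predictors and $r_l$ substitutes from group $l$. Let $\Delta_0$ be the component of its error in the space containing $Z_0$, and let $\Delta_l=t\sqrt\Pi\sum_id_{li}f_{li}$. Since $\langle Z,\Delta_l\rangle\le\lambda\sqrt{r_l}\,|\Delta_l|$,

$$\mathcal C\ge|\Delta_0-Z_0|^2-\sqrt\Pi+k'\Pi+\sum_{l\le\nu}\Big[(|\Delta_l|-\lambda\sqrt{r_l})^2+r_l(1-\ell)\Pi\Big]. \tag{A.17}$$

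Comparing (A.16) and (A.17) shows that, for large $p$, $k'<k$, the $r_l$ are bounded, and $|\Delta_0|=O(\sqrt\Pi)$.

The simplex component of $\Delta_0$ is $L\sum_{l\le\nu}(s_l-1)w_l+\sum_{l>\nu}c_lw_l$. One vertex is missing from this sum, because $k'<k$. By linear independence, $s_l=1+O(\sqrt\Pi/L)$. In particular $r_l\ge1$ and

$$|\Delta_l|\ge(1-o(1))\,t\sqrt{\Pi/r_l}.$$

The $l$th bracket in (A.17) is therefore at least $(\varphi(r_l)-o(1))\Pi$. By (A.15) and (A.16), every $r_l$ equals 1. The loss in the block is thus at least $(1-o(1))\nu t^2\Pi$ with probability tending to 1. The same lower bound holds for its expectation.

*The full design.* Take $\lfloor\log p\rfloor$ mutually orthogonal copies of the block. Add orthogonal predictors with zero coefficients until there are $p-1$ in all. This is possible because $\ell K<1$, and it does not change the condition number. The resulting Gram matrix can be realized orthogonally to the intercept for any $n\ge p$.

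The criterion separates over the blocks, and $|\eta|=1+k\lfloor\log p\rfloor$. Hence

$$\liminf M_p(\alpha,\Pi)/\Pi\ge\nu t^2/k.$$

Letting $\nu/k\uparrow1/\varphi(1)$ gives the bound $t^2/(t^2-2t\sqrt\ell+1)$. For $\ell>1/2$ this equals $1/(1-\ell)$. For $\ell<1/2$ it tends to $(3/2-\sqrt{2\ell})^{-1}$ as $t\uparrow\sqrt2$. □
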